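# Query Complexity and Weight-Degree Tradeoffs for Approximating Total Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio, Tan and Thaler proved weight lower bounds for high-degree polynomial threshold functions using a Markov inequality that accounts for coefficient size. Implicit in their work is a tradeoff for the OR of $n$ bits: approximating it in degree $d$ requires weight exponential in roughly $n/d$. We ask how far this tradeoff extends.

Our main lower bound applies to every total Boolean function $f$. Suppose $f$ is approximated pointwise to within $1/3$ by a linear combination, of weight at most $W\ge 2$, of $[-1,1]$-valued functions of $d$ variables each. Then $f$ has degree $O(d\log W)$ and zero-error randomized query complexity $O(d\log^5 W)$. If the approximator is a polynomial of weight $W$ over $\{0,1\}^n$, then $f$ has decision tree depth $O(d\log^3W)$, and the exponent 3 is optimal.

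Our main example shows that over $\{-1,1\}^n$ randomness is necessary. There are total functions of degree at most $d$ and Fourier weight at most $W$ whose decision tree depth is $\Omega(d\sqrt W)$.

## 1 Introduction

A polynomial that represents a Boolean function has two basic costs: its degree, and its *weight*, the sum of the absolute values of its coefficients. When Winnow is run over monomials, the first governs the running time and the second governs the mistake bound [13]. Servedio, Tan and Thaler [18] studied how much weight can be saved by allowing high degree. For $d=o(n/\log^2 n)$, they proved that a degree-$d$ polynomial threshold function (PTF) for the decision list ODD-MAX-BIT needs weight $2^{\Omega(\sqrt{n/d})}$. This improves on a bound of Beigel [3] when $d$ is large.

Their proof rests on a fact about OR. Chebyshev polynomials approximate $\mathsf{OR}_n$ in degree $O(\sqrt n)$, but at weight $W$ the degree must be about $n/\log W$. Thus the advantage of a polynomial over a decision tree is only logarithmic in its weight. The paper [18] ends by asking about more general feature spaces and richer classes of functions. We consider all total Boolean functions, and all bounded features that depend on at most $d$ variables.

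**Prior Work on Weight-Degree Tradeoffs.** The lower bound for OR was made explicit by Bun and Thaler [7], who applied it to read-once DNFs. Bogdanov and Williamson [5] extended it to arbitrary features on $d$ variables. Bogdanov, Mande, Thaler and Williamson [4] and Huang and Viola [12] obtained nearly tight tradeoffs for symmetric functions. For that class their bounds can be stronger than the general bounds proved here.

For an arbitrary total function $f$ with a degree-$d$ approximator, the line of work begun by Nisan and Szegedy [16] gives exact degree $\deg(f)=O(d^2)$ and decision tree depth $D(f)=O(d^4)$ [1, 11]. The fourth power is optimal even for the zero-error randomized query complexity $R_0(f)$ [2]. These results make no use of the weight.

The closest general results involving weight concern the domain $\{0,1\}^n$. Chattopadhyay, Dahiya and Lovett [8] relate exact and approximate weight there. Combined with work of Knop, Lovett, McGuire and Yuan [14], this gives shallow decision trees with AND queries. The analogous statement over $\{-1,1\}^n$, with parity queries, is false even for randomized trees, as Chattopadhyay, Mande and Sherif [9] showed.

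**Our Lower Bounds.** Let $f$ be total, and suppose it is approximated to within $1/3$ by a combination, of weight at most $W\ge2$, of bounded features on $d$ variables each. In Sections 3 and 4 we prove
$$\deg(f)=O(d\log W)\qquad\text{and}\qquad R_0(f)=O(d\log^5W).$$
Neither bound depends on $n$. For quasi-polynomial weight, the fourth-power relation between approximate degree and randomized query complexity therefore becomes nearly linear. For polynomials over $\{0,1\}^n$ we prove the stronger bound $D(f)=O(d\log^3W)$. In Section 6 we deduce PTF weight lower bounds for a majority of copies of any nonconstant total function.

**Our Example.** The bound on $R_0$ cannot be derandomized. In Section 5 we construct total functions with exact representations of degree $d$ and weight $W$ over $\{-1,1\}^n$ for which $D(f)=\Omega(d\sqrt W)$.

The table shows how large each ratio can be, over all $d$ and all total $f$ with an approximator of degree $d$ and weight $W$. The lower bounds hold for infinitely many $W$, and tildes hide powers of $\log\log W$.

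| Ratio | Over $\{0,1\}^n$ | Over $\{-1,1\}^n$, or with arbitrary features on $d$ variables |
|---|---|---|
| $\deg(f)/d$ | $\Theta(\log W)$ | $\Theta(\log W)$ |
| $R_0(f)/d$ | $\tilde\Theta(\log^3W)$ | between $\tilde\Omega(\log^3W)$ and $O(\log^5W)$ |
| $D(f)/d$ | $\tilde\Theta(\log^3W)$ | between $\Omega(\sqrt W)$ and $O(W)$ |

## 2 Preliminaries: Approximators, decision trees, and faces

Boolean functions are total functions $f:\{0,1\}^n\to\{0,1\}$. We write $\deg(f)$ for the degree of the real multilinear polynomial equal to $f$. The measure $R_0(f)$ is the least worst-case expected number of queries made by a randomized algorithm that always outputs $f(x)$. A set $B$ of variables is a *sensitive block* at $y$ if flipping the bits of $y$ in $B$ changes the value of $f$.

**Approximators.** A *$d$-local feature* is a function $\varphi:\{0,1\}^n\to[-1,1]$ that depends on at most $d$ variables. A *$(d,W)$-combination* is a finite sum
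$$p=\sum_i c_i\varphi_i,\qquad c_i\in\mathbb R,\qquad \sum_i|c_i|\le W,$$
of $d$-local features. We write $S_i$ for the set of variables on which $\varphi_i$ depends. The weight of a collection of features is the sum of their $|c_i|$. We call $p$ a *$(d,W)$-approximator* for $f$ if $|p(x)-f(x)|\le1/3$ for all $x$.

The approximator is *over $\{0,1\}^n$* if its features are monomials $\prod_{v\in S}x_v$. It is *over $\{-1,1\}^n$* if they are parities $\prod_{v\in S}(1-2x_v)$. Any conjunction has weight 1 as a combination of parities. Hence approximators over $\{0,1\}^n$, and combinations of the general conjunctions used in [18], convert to approximators over $\{-1,1\}^n$ at no cost. Fixing variables increases neither $d$ nor $W$ in any of these models.

Throughout, $d\ge1$, $W\ge2$, and $L:=\log_2W$.

**Known Inequalities.** We use the following results. They are usually stated for error $1/3$, and standard error reduction gives the form below.

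**Fact 1** *There is an absolute integer $A\ge1$ with the following property. If a Boolean function $h$ is approximated pointwise to within $2/5$ by a polynomial of degree at most $r$, then*

1. *$\deg(h)\le Ar^2$ and $D(h)\le Ar^4$ [1];*
2. *at every input, at most $Ar^2$ single variables are sensitive [16].*

**Fact 2 (Markov)** *If a real polynomial of degree at most $r$ has absolute value at most $H$ on an interval of length $b$, then its derivative has absolute value at most $2r^2H/b$ there.*

**Faces.** Write $f=\sum_Ta_T\prod_{v\in T}x_v$, and call $T$ a *monomial of $f$* if $a_T\ne0$. A *face* of $f$ is a subset of a monomial of $f$. The empty set is always counted as a face. The *star* of a face $M$ is
$$J(M):=\{v: M\cup\{v\}\text{ is a face}\}\supseteq M.$$
Define
$$\partial_Mf:=\sum_{T\supseteq M}a_T\prod_{v\in T\setminus M}x_v.$$
We regard a restriction of $f$ as a function on $\{0,1\}^n$ that ignores the fixed variables. The following properties are immediate from the definitions.

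- **(F1)** The value $\partial_Mf(y)$ is the coefficient of $\prod_{v\in M}x_v$ after the variables outside $M$ are fixed according to $y$. It is an alternating sum of $2^{|M|}$ values of $f$.
- **(F2)** For a face $M$, the function $\partial_Mf$ depends only on variables in $J(M)$.
- **(F3)** Let $h$ be obtained from $f$ by fixing the variables in $U$ according to $x$. A nonempty set $M$ is a face of $h$ if and only if $M\cap U=\emptyset$ and $\partial_Mf(y)\ne0$ for some $y$ that agrees with $x$ on $U$. In particular, every face of $h$ is a face of $f$.

The next lemma restricts an approximator and discards a collection of features of small weight. The same step is used for monomials in [8].

**Lemma 1** *Let $p$ be a $(d,W)$-approximator for $f$, and let $r\ge1$ and $m>A(r-1)^2$ be integers.*

1. *If $M$ is a face of size $m$, then the features with $|S_i\cap M|\ge r$ have weight greater than $1/15$.*
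2. *If $B_1,\dots,B_m$ are disjoint sensitive blocks at one input $y$, then the features for which $S_i$ meets at least $r$ of the blocks have weight greater than $1/15$.*

**Proof:** In case 1, fix the variables outside $M$ according to a point where $\partial_Mf\ne0$. This gives a function of degree $m$. In case 2, introduce variables $z_1,\dots,z_m$, where $z_j$ indicates whether $B_j$ is flipped in $y$. This gives a function with $m$ sensitive variables at $z=0$.

In either case, make the same substitution in $p$ and delete the features named in the lemma. Every remaining feature depends on at most $r-1$ variables, so their combination has degree at most $r-1$. If the deleted weight were at most $1/15$, the error would be at most $1/3+1/15=2/5$, contradicting Fact 1. ■

## 3 Degree-$d$ Approximators Require Weight $2^{\Omega(\deg(f)/d)}$

We first show that the tradeoff for OR holds for every function, with $\deg(f)$ in place of $n$.

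**Theorem 1** *If a total Boolean function $f$ has a $(d,W)$-approximator, then $\deg(f)=O(d\log W)$.*

The theorem follows from a bound on the number of faces, which also underlies Section 4. Up to a factor $2^{O(L^2)}$, the bound allows only $d/(4L)$ choices for each element of a face, however large $n$ is.

**Lemma 2** *Suppose $f$ has a $(d,W)$-approximator, and let $Z_m$ be its number of faces of size $m$. Then*
$$Z_m\le 2^{484AL^2}\left(\frac d{4L}\right)^m\qquad\text{for all }m\ge0.$$

**Proof:** For $m\ge1$ let $r=\lceil\sqrt{m/A}\rceil$, so that $1\le r\le m$ and $m>A(r-1)^2$. A face of size $m$ with at least $r$ elements in $S_i$ is the union of an $r$-subset of $S_i$ and a face of size $m-r$. Summing Lemma 1(1) over all faces of size $m$ therefore gives
$$Z_m\le15W\binom drZ_{m-r}.$$
Put $u_m=(4L/d)^mZ_m$. Then $u_0=1$ and
$$u_m\le15W\frac{(4L)^r}{r!}\,u_{m-r}.\tag{1}$$
The multiplier in (1) is always at most $15We^{4L}\le2^{11L}$. When $r\ge22L$, it is at most $15W(4eL/r)^r\le15W2^{-22L}\le1$.

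Apply (1) repeatedly, recomputing $r$ each time, until the index reaches zero. A step with $r<22L$ starts at an index with $\sqrt m<22L\sqrt A$. Every step decreases $\sqrt m$ by at least $r/(2\sqrt m)\ge1/(2\sqrt A)$. So at most $44AL$ steps have $r<22L$, and $u_m\le(2^{11L})^{44AL}$. ■

Define
$$\epsilon:=L/d,\qquad \Phi_f(\lambda):=\sum_{M\text{ a face of }f}\lambda^{|M|}.$$
Summing a geometric series in Lemma 2 gives
$$\Phi_f(2\epsilon)\le2^K\tag{2}$$
with $K:=484AL^2+1$. By (F3), the same bound holds for every restriction of $f$.

**Proof of Theorem 1:** If $L>d$, then Fact 1 gives $\deg(f)\le Ad^2\le AdL$. Otherwise $\epsilon\le1$. Counting the subsets of a largest monomial, we get
$$2^{\epsilon\deg(f)}\le(1+\epsilon)^{\deg(f)}\le\Phi_f(\epsilon)\le2^K.$$
Hence $\deg(f)\le K/\epsilon=O(dL)$. ■

## 4 Degree-$d$ Approximators Require Weight $2^{\Omega((R_0(f)/d)^{1/5})}$

We now come to the main lower bound.

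**Theorem 2** *If a total Boolean function $f$ has a $(d,W)$-approximator, then $R_0(f)=O(d\log^5W)$.*

**Proof Outline.** The classical way to turn a polynomial into a decision tree is to query maximal monomials repeatedly, as in Midrijānis [15]. The number of rounds is then bounded by the block sensitivity. This is too weak here, since even a single parity on $d$ variables has block sensitivity $d$.

We measure progress by the weighted number of faces instead. If some variable lies in many faces, querying it destroys all of them. Otherwise we sample $O(L^2)$ faces and query their stars, which are small on average by (2). If this failed to destroy a constant fraction of the faces, many of the sampled faces could be made to contain sensitive blocks at one common input. Lemma 1 would then require features that meet many of them, and such features have too little weight.

If $L>d$, Fact 1 already gives $D(f)\le Ad^4\le AdL^3$. We therefore assume $\epsilon\le1$ from now on.

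**Random Faces.** For a restriction $h$ of $f$, write $\Phi_h:=\Phi_h(\epsilon)$. Let $\pi_h$ be the distribution on faces of $h$ given by
$$\pi_h(M)=\epsilon^{|M|}/\Phi_h.$$
Stars below are taken with respect to $h$.

**Lemma 3** *For $M\sim\pi_h$ and every variable $v$,*
$$\Pr[v\in J(M)]=(1+1/\epsilon)\Pr[v\in M].$$
*Moreover, $\mathbb E|J(M)|\le2K/\epsilon$.*

**Proof:** The map $M\mapsto M\cup\{v\}$ is a bijection from the faces with $v\in J(M)\setminus M$ to the faces containing $v$. It multiplies probabilities by $\epsilon$, which proves the identity. By Jensen's inequality and (2),
$$2^{\mathbb E|M|}\le\mathbb E\,2^{|M|}=\Phi_h(2\epsilon)/\Phi_h\le2^K.$$
Summing the identity over $v$ gives $\mathbb E|J(M)|\le(1+1/\epsilon)K\le 2K/\epsilon$. ■

**The Sampling Step.** Set
$$r=\lceil L\rceil+7,\qquad t=2Ar^2,\qquad\theta=\frac r{2etd}.$$
Thus $t=O(L^2)$ and $1/\theta=O(dL)$. The use of symmetry in the next proof is borrowed from sampling lemmas in geometric optimization [10].

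**Lemma 4** *Let $h$ be a restriction of $f$ with $\Phi_h\ge8$ and $\Pr_{M\sim\pi_h}[v\in M]\le\theta$ for every $v$. Fix any input $x$. Draw $M_1,\dots,M_{t-1}$ independently from $\pi_h$, and obtain $h'$ from $h$ by fixing the variables in $J(M_1)\cup\dots\cup J(M_{t-1})$ according to $x$. Then*
$$\mathbb E[\Phi_{h'}/\Phi_h]\le3/4.$$

**Proof:** Draw one more independent face $M_t$, and let $U_j=\bigcup_{l\ne j}J(M_l)$. Say that $j$ *survives* if $M_j$ is a nonempty face of the function obtained from $h$ by fixing $U_j$ according to $x$. Let $N$ be the number of survivors.

The ratio $\Phi_{h'}/\Phi_h$ is the conditional probability that $M_t$ is a face of $h'$. By symmetry among the indices,
$$\mathbb E[\Phi_{h'}/\Phi_h]=\pi_h(\emptyset)+\frac{\mathbb EN}t\le\frac18+\frac12+\Pr[N\ge t/2].\tag{3}$$
It remains to show that the last probability is at most $1/8$.

We first construct one input at which every surviving face contains a sensitive block. Let $P_j=J(M_j)\setminus U_j$. For $l\ne j$, the set $P_l$ is disjoint from $J(M_j)$, because $J(M_j)\subseteq U_l$. In particular the sets $P_j$ are pairwise disjoint.

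If $j$ survives, then by (F3) we have $M_j\subseteq P_j$, and there is an input $y^j$ that agrees with $x$ on $U_j$ and satisfies $\partial_{M_j}h(y^j)\ne0$. Let $y$ agree with $y^j$ on $P_j$ for every survivor $j$, and with $x$ elsewhere.

For a survivor $j$, the inputs $y$ and $y^j$ agree on $P_j$ by definition. On the rest of $J(M_j)$ both agree with $x$. Hence (F2) gives
$$\partial_{M_j}h(y)=\partial_{M_j}h(y^j)\ne0.$$
By (F1), $h$ is not constant on the subcube through $y$ whose free variables are $M_j$. So $M_j$ contains a block that is sensitive at $y$. These $N$ blocks are disjoint.

Fix a $(d,W)$-approximator for $h$, chosen before the sampling. Let $X$ be the weight of its features that meet at least $r$ of $M_1,\dots,M_t$. If $N\ge t/2=Ar^2$, then Lemma 1(2) gives $X>1/15$.

On the other hand, a fixed feature meets each $M_j$ independently with probability at most $d\theta$. Therefore
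$$\mathbb EX\le W\binom tr(d\theta)^r\le W\left(\frac{etd\theta}r\right)^r=W2^{-r}\le\frac1{128}.$$
It follows that $\Pr[N\ge t/2]\le15/128<1/8$, and (3) completes the proof. ■

**Proof of Theorem 2:** Let $h$ denote $f$ restricted by the answers received so far. While $\Phi_h\ge8$, perform the following round.

1. If some variable $v$ has $\Pr_{M\sim\pi_h}[v\in M]>\theta$, query it.
2. Otherwise, draw $t-1$ faces from $\pi_h$ and query all variables in their stars.

Once $\Phi_h<8$, query every variable on which $h$ depends and output the value of $h$. Each such variable is a face of size one, so this last step costs at most $7/\epsilon\le7d$ queries. The output is always correct.

Fix the input, and consider the potential $\ln\Phi_h$. It starts at most $K$, never increases, and is never negative.

A round of the first kind makes one query and removes every face containing $v$. It lowers the potential by at least $\theta$. A round of the second kind makes at most $2tK/\epsilon$ queries in expectation, by Lemma 3. By Lemma 4 and the inequality $-\ln z\ge1-z$, it lowers the potential by at least $1/4$ in expectation. In particular, the expected number of rounds is finite.

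Conditioned on any history, the expected cost of a round is thus at most
$$\Lambda:=\max\{1/\theta,\ 8tK/\epsilon\}=O(dLK)$$
times the expected decrease in potential. Summing over rounds gives
$$R_0(f)\le\Lambda K+7d=O(dLK^2).\tag{4}$$
Since $K=O(L^2)$, the theorem follows. ■

**Discussion.** Totality is essential. Consider the promise problem of distinguishing constant strings from balanced strings. The polynomial $\big(\frac1n\sum_v(1-2x_v)\big)^2$ solves it exactly, with degree 2 and weight 1 over $\{-1,1\}^n$. Yet a zero-error algorithm needs more than $n/2$ queries.

The proof of (4) works for any $K\ge1$ satisfying (2). For exact representations this gives a better exponent.

**Corollary 1** *If a total Boolean function $f$ has degree at most $d$ and Fourier weight $\sum_S|\hat f(S)|\le W$, then $R_0(f)=O(d\log^3W)$.*

**Proof:** As before we may assume $L\le d$. For a nonempty face $M$, the function $\partial_Mf$ takes a nonzero integer value. The operator $\partial_M$ annihilates the parity on $S$ unless $M\subseteq S$, in which case the result has absolute value $2^{|M|}$. Hence $1\le2^{|M|}\sum_{S\supseteq M}|\hat f(S)|$. Multiplying by $(2\epsilon)^{|M|}$ and summing over $M$ gives
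$$\Phi_f(2\epsilon)\le1+W(1+4\epsilon)^d\le1+We^{4L}.$$
So (4) applies with $K=O(L)$. ■

### 4.1 The Optimal Exponent over $\{0,1\}^n$

Over $\{0,1\}^n$ the sampling step is never needed, because some variable always lies in many faces. Appendix A proves the following.

**Theorem 3** *If a total Boolean function $f$ has a $(d,W)$-approximator over $\{0,1\}^n$, then $D(f)=O(d\log^3W)$.*

Appendix B shows that Theorem 1 is tight up to a constant factor and that Theorem 3 is tight up to powers of $\log\log W$, for infinitely many $W$ and arbitrarily large $d$. It also shows that the exponent in Theorem 2 cannot be lowered below 3.

## 5 Over $\{-1,1\}^n$, Decision Tree Depth Can Be $\Omega(d\sqrt W)$

If $f$ depends on a variable $v$, then flipping $v$ changes any approximator by at least $1/3$ at some input. So the features involving $v$ have weight at least $1/6$. A function with a $(d,W)$-approximator therefore depends on at most $6dW$ variables, and $D(f)\le6dW$. We show that this trivial bound has the right form: the dependence on $W$ must be polynomial.

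**Theorem 4** *Let $q\ge4$ be a power of two, and let $n=4q^{12}$. There is a total Boolean function $f$ on $n$ variables with degree at most $d=n/q$, Fourier weight at most $W=q^2$, and*
$$D(f)\ge\frac n{20}=\frac{d\sqrt W}{20}.$$

**Proof Outline.** We start from the SINK function of [9], which asks whether some player in a tournament wins every game. We replace the outcome of each game by a parity. Each player sees a $1/q$ fraction of the input, and a game depends on the part that both of its players see. An adversary can force a deterministic algorithm to learn the outcomes of a large matching of games. The input is shared in such a way that every large matching involves a constant fraction of it.

**The Construction.** Let $s=q^2$ and $\ell=4s^2$. The *players* are the elements of the field $\mathbb F_s$, and the *games* are the unordered pairs of players.

Choose a vector $a_g\in\mathbb F_2^\ell$ for each game $g$, so that every nonempty sum of these vectors has Hamming weight greater than $\ell/4$. Random vectors have this property with positive probability, since Hoeffding's inequality bounds the failure probability by $2^{\binom s2}e^{-\ell/8}<1$.

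These vectors remain linearly independent after any $\ell/4$ coordinates are deleted. As in coset coding [17], this has the following consequence.

> $(*)$ If at most $\ell/4$ coordinates of $z\in\mathbb F_2^\ell$ are fixed, then the others can be chosen to give the inner products $\langle a_g,z\rangle$ any prescribed values simultaneously.

The input consists of one *bundle* $x^P\in\mathbb F_2^\ell$ for each polynomial $P$ of degree at most 3 over $\mathbb F_s$. This makes $s^4\ell=n$ bits. Player $i$ *sees* the bundle $P$ if $P(i)$ lies in the subfield $\mathbb F_q$. For uniformly random $P$, these events have probability $1/q$ each and are 4-wise independent.

The winner of the game $g=\{i,j\}$ is determined, under a fixed convention, by the bit
$$\sum_{P\text{ seen by both }i\text{ and }j}\langle a_g,x^P\rangle\pmod 2.$$
Let $f(x)=1$ if some player wins all of its games, and $f(x)=0$ otherwise.

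**Proof of Theorem 4:** At most one player can win all of its games, so
$$f=\sum_i\prod_{j\ne i}\mathbf 1[i\text{ beats }j].$$
Each factor has the form $(1\pm\chi)/2$ for a parity $\chi$, so each product has Fourier weight at most 1. The $i$-th product depends only on the $n/q$ bits that player $i$ sees. This proves the bounds on weight and degree.

For the bound on depth we describe an adversary. It answers the first $\ell/4$ queries to each bundle with 0. On the next query to that bundle it *opens* the bundle, meaning that it commits to all of the remaining bits. A game is *decided* once every bundle seen by both of its players is open. Initially no game is decided.

When a bundle is opened, $(*)$ lets the adversary choose freely the outcomes of all games that become decided. It processes these games one at a time and maintains a set of *marked* players, initially empty.

- If both players are unmarked, it marks both, records the game, and chooses either one as the winner.
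- Otherwise, it makes a marked player lose.

The recorded games form a matching that covers exactly the marked players. No decided game has two unmarked players, and every unmarked player has won all of its decided games.

We claim that $f$ is undetermined as long as at least three players are unmarked. Every undecided game involves an unopened bundle, so by $(*)$ the undecided games can simultaneously be given any outcomes. To obtain $f=1$, let one unmarked player win all of its undecided games. To obtain $f=0$, let unmarked players beat marked players in all undecided games, and arrange the unmarked players in a cycle in which each loses to the next. Every player then loses some game. This proves the claim.

When a correct algorithm halts, the recorded matching therefore has at least $(s-2)/2\ge s/4$ games. Choose exactly $s/4$ of them. For uniformly random $P$, let $Y$ count the chosen games whose two players both see $P$. Then $Y$ is a sum of pairwise independent indicators of mean $1/s$. Hence $\mathbb EY=1/4$ and $\mathbb EY^2\le5/16$, and
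$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac15.$$
Every bundle with $Y>0$ is open, because the chosen games are decided. Every open bundle received more than $\ell/4$ queries. The algorithm thus made at least $n/20$ queries. ■

## 6 Weight Lower Bounds for Polynomial Threshold Functions

A *$(d,W)$-threshold representation* of $F$ is a $(d,W)$-combination that is at least 1 on $F^{-1}(1)$ and at most $-1$ on $F^{-1}(0)$. The integer PTFs and generalized PTFs of [18] are of this form, after replacing $p$ by $2p\pm1$ if it vanishes somewhere.

Theorems 1 and 2 do not hold verbatim for threshold representations, since majority has one of degree 1 and linear weight. They do transfer after composition with majority. Appendix C proves the following, using the amplification idea of Bouland, Chen, Holden, Thaler and Vasudevan [6].

**Theorem 5** *Let $f$ be a nonconstant total Boolean function, let $k$ be odd, and let $F$ be the majority of $k$ copies of $f$ on disjoint variables. If $F$ has a $(d,W)$-threshold representation, then*
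$$\log W=\Omega\left(\min\left\{k,\ \frac{\deg(f)}d+\left(\frac{R_0(f)}d\right)^{1/5}\right\}\right).$$

For example, let $f$ be any function of full degree on $m\ge d$ variables, and take $k=\Theta(m/d)$. Then $F$ has $n=km$ variables and requires weight $2^{\Omega(\sqrt{n/d})}$. This is the bound that [18] obtains for ODD-MAX-BIT.

## 7 Conclusion

For total functions, an approximator of weight $W$ saves at most a polylogarithmic factor in $W$ over a zero-error randomized decision tree. The same holds against deterministic trees over $\{0,1\}^n$. Over $\{-1,1\}^n$ the saving against deterministic trees can be polynomial in $W$.

We have not determined two of the exponents. The best exponent of $\log W$ in Theorem 2 lies between 3 and 5. The best exponent of $W$ in a bound on $D(f)/d$ lies between $1/2$ and 1.

## A Proof of Theorem 3

Following the strategy of [14], we look for a variable that hits many sensitive blocks at $0^n$. As in the Markov-type inequality of [18], the weight enters through a bound on a univariate polynomial in the complex plane.

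**Lemma 5** *Suppose $h$ is approximated to within $1/3$ by a polynomial $p$ over $\{0,1\}^n$ of weight at most $W$. For every distribution $\nu$ on blocks that are sensitive at $0^n$, some variable lies in $B\sim\nu$ with probability $\Omega(1/L^2)$.*

**Proof:** Replacing $h$ and $p$ by $1-h$ and $1-p$ if necessary, assume that $h(0^n)=0$ and that $p$ has weight at most $2W$. Let $\beta=\max_v\Pr[v\in B]$ and $\rho=1/(3\beta)$. We may assume $\beta\le2/3$, so that $\rho/2\ge1/4$.

Sensitive blocks are nonempty, so $\nu(B)\le\beta$ for every $B$. For $\lambda\in[0,\rho]$, select each block $B$ independently with probability $\lambda\nu(B)$. Let $Q(\lambda)$ be the expected value of $p$ at the indicator vector of the union of the selected blocks. Then $Q$ is a polynomial, and $|Q|\le4/3$ on $[0,\rho]$.

At $\lambda=1/4$, exactly one block is selected with probability at least $\lambda(1-\lambda)=3/16$. In that case $p$ exceeds $p(0^n)$ by at least $1/3$. Two or more blocks are selected with probability at most $\lambda^2/2=1/32$. In that case $p$ is at least $p(0^n)-2/3$. Therefore
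$$Q(1/4)-Q(0)\ge\frac1{16}-\frac1{48}=\frac1{24}.\tag{5}$$

Next we bound $Q$ on the complex disk $|\lambda|\le\rho$. For a set $S$ of variables and a family $\mathcal B$ of blocks, let $q_{S,\mathcal B}(\lambda)$ be the polynomial giving the probability that the selected members of $\mathcal B$ cover $S$. We claim that $|q_{S,\mathcal B}|\le1$ on the disk, by induction on $|S|$.

For empty $S$ the polynomial is 1. Otherwise choose $v\in S$, and let $\mathcal B_v$ consist of the members of $\mathcal B$ that contain $v$. Conditioning on which of these are selected gives
$$q_{S,\mathcal B}=\sum_{\emptyset\ne\mathcal T\subseteq\mathcal B_v}\ \prod_{B\in\mathcal T}\lambda\nu(B)\prod_{B\in\mathcal B_v\setminus\mathcal T}(1-\lambda\nu(B))\cdot q_{S\setminus\bigcup\mathcal T,\ \mathcal B\setminus\mathcal B_v}.$$
By the induction hypothesis, the modulus of this expression is at most
$$\prod_{B\in\mathcal B_v}(1+2\rho\nu(B))-1\le e^{2/3}-1<1.$$
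This proves the claim. Applying it to each monomial of $p$ gives $|Q|\le2W$ on the disk.

By Cauchy's estimate, the coefficient of $\lambda^j$ in $Q$ has absolute value at most $2W\rho^{-j}$. Let $\tilde Q$ be the truncation of $Q$ to degree $b=\lceil L\rceil+8$. On $[0,\rho/2]$ we have $|Q-\tilde Q|\le2W2^{-b}\le1/128$, and so $|\tilde Q|\le2$.

Since $\tilde Q(0)=Q(0)$, inequality (5) gives $\tilde Q(1/4)-\tilde Q(0)\ge1/32$. Thus $\tilde Q'\ge1/8$ somewhere in $[0,1/4]$. Fact 2 gives $|\tilde Q'|\le8b^2/\rho=24\beta b^2$ there. Hence $\beta\ge1/(192b^2)$. ■

**Proof of Theorem 3:** As in Section 4, we may assume $\epsilon\le1$. Let $h$ be a nonconstant restriction of $f$. Every face $M$ of $h$ is contained in a nonempty monomial $T$ of $h$, and $T\subseteq J(M)$. Setting the variables outside $T$ to zero leaves a nonconstant function. So $J(M)$ contains a block that is sensitive at $0^n$.

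Choose one such block for each $M$, and apply Lemma 5 to the distribution induced by $M\sim\pi_h$. Some variable $v$ has $\Pr[v\in J(M)]=\Omega(1/L^2)$. By Lemma 3,
$$\Pr[v\in M]=\Omega(\epsilon/L^2)=\Omega(1/(dL)).$$
Querying $v$ lowers $\ln\Phi_h$ by $\Omega(1/(dL))$, whatever the answer is. This potential lies in $[0,K]$, so the function becomes constant after $O(dLK)=O(dL^3)$ queries. ■

## B Tightness of Theorems 1 and 3

Both examples use the device from [18] of substituting long conjunctions for variables. Over $\{0,1\}^n$, replacing each variable by a product of $\ell$ new variables multiplies the degree by $\ell$ and preserves the weight.

**Theorem 1.** This example is the Chebyshev construction of [18]. Let $k\ge2$ and $a=\lceil\sqrt{2k}\rceil$. The Chebyshev polynomial $T_a$ is bounded by 1 on $[-1,1]$, has weight at most $3^a$, and satisfies $T_a(1+\delta)\ge1+a^2\delta$ for $\delta\ge0$. Hence
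$$T_a\left(\frac{y_1+\dots+y_k}{k-1}\right)\Big/\ T_a\left(\frac k{k-1}\right)$$
approximates $\mathsf{AND}_k$ to within $1/3$ and has weight at most $W=6^a$. After substitution we obtain an approximator of degree at most $d=a\ell$ for $\mathsf{AND}_{k\ell}$. This function has exact degree $k\ell=\Omega(d\log W)$.

**Theorem 3.** Ambainis et al. [2] give, for infinitely many $a$, a total function $g$ on $a^{O(1)}$ variables with approximate degree at most $a$ and $R_0(g)\ge a^4/\mathrm{polylog}(a)$. Each coefficient of a multilinear approximator is an alternating sum of at most $2^a$ of its values. So its weight over $\{0,1\}^n$ is at most some $W=2^{\Theta(a\log a)}$. The function $f=g\circ\mathsf{AND}_\ell$ then has a $(d,W)$-approximator over $\{0,1\}^n$ with $d=a\ell$.

We claim that $R_0(f)\ge\ell R_0(g)/4$. Given an input $z$ for $g$, place each $z_i$ at an independent uniformly random position of the $i$-th group of $\ell$ variables, and fill the other positions with ones. Run a zero-error algorithm for $f$, and query $z_i$ only when its position is read.

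Each of the first $\ell/2$ queries to a group finds that position with conditional probability at most $2/\ell$. The expected number of groups that receive more than $\ell/2$ queries is at most $2R_0(f)/\ell$. So the simulation makes at most $4R_0(f)/\ell$ queries in expectation, which proves the claim. Consequently,
$$D(f)\ge R_0(f)\ge\frac{d\,a^3}{\mathrm{polylog}(a)}\ge\frac{d\log^3W}{\mathrm{poly}(\log\log W)}.$$

## C Proof of Theorem 5

Let $k_0$ be the least odd integer that is at least $18\ln(4W)$. If $k<k_0$, then $\log W=\Omega(k)$ and we are done. Otherwise fix $k-k_0$ of the copies of $f$, half to 0-inputs and half to 1-inputs. We may thus assume $k=k_0$.

We show that $f$ has a $(d,V)$-approximator with $V=4kW$. Since $\log V=O(\log W)$, Theorems 1 and 2 then complete the proof.

Suppose there is no such approximator. The $(d,V)$-combinations form a compact convex set, and it is disjoint from the set of functions within $1/3$ of $f$. A separating hyperplane gives a function $\psi$ with $\sum_x|\psi(x)|=1$ and
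$$\langle\psi,f\rangle>\frac13+V\gamma,\qquad\text{where }\gamma=\max_{\varphi\ d\text{-local}}|\langle\psi,\varphi\rangle|.$$
In particular $\gamma<1/V$. Taking $\varphi=1$ shows that $|\sum_x\psi(x)|\le\gamma$.

Let $\mu_+$ and $\mu_-$ be the distributions obtained by normalizing the positive and negative parts of $\psi$. Each part has mass within $\gamma/2$ of $1/2$, so $\|\mu_+-\mu_--2\psi\|_1\le2\gamma$. It follows that
$$\mathbb E_{\mu_+}f-\mathbb E_{\mu_-}f>\frac23,\qquad\text{and}\qquad|\mathbb E_{\mu_+}\varphi-\mathbb E_{\mu_-}\varphi|\le4\gamma$$
for every $d$-local feature $\varphi$.

Let $p$ be the threshold representation of $F$. Changing the $k$ copies from $\mu_+$ to $\mu_-$ one at a time gives
$$\mathbb E_{\mu_+^k}p-\mathbb E_{\mu_-^k}p\le4\gamma kW<1.\tag{6}$$

On the other hand, $\mathbb E_{\mu_+}f>2/3$ and $\mathbb E_{\mu_-}f<1/3$. By Hoeffding's inequality, $F=1$ under $\mu_+^k$ and $F=0$ under $\mu_-^k$, each except with probability at most $e^{-k/18}\le1/(4W)$. Since $|p|\le W$, we obtain
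$$\mathbb E_{\mu_+^k}p\ge1-\frac{1+W}{4W}\ge\frac12,$$
and likewise $\mathbb E_{\mu_-^k}p\le-1/2$. This contradicts (6). ■
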